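\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\newcommand{\opt}{\textnormal{OPT}}

\begin{document}

\title{Star Routing: A $5/2$-Approximation Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The STAR ROUTING problem takes an unweighted graph $G=(V,E)$ and an arbitrary set of edges $X\subseteq E$, and asks for a shortest closed walk that visits an endpoint of every edge of $X$. Delle Donne and Tagliavini gave a $9/2$-approximation algorithm for it. Work on generalized tour covers gives a factor $3$, which recent progress on metric TSP lowers only by a tiny constant.

We give a deterministic polynomial-time $5/2$-approximation algorithm. It rounds a fractional solution in two ways. The first collects long cycles and completes them by dynamic programming on a graph of bounded treewidth. The second corrects the parity of a tree, and pays for part of the correction by deleting leaves.
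\end{abstract}

\section{Introduction}

A newspaper truck doesn't need to drive along every block where a subscriber lives. Reaching one of the two corners is enough, because the driver can do the rest on foot. Delle Donne and Tagliavini \cite{DT} received this problem from a Buenos Aires newspaper, and modeled the city as a graph and the blocks with subscribers as a set $X$ of edges. A set of vertices \textit{covers} $X$ if it contains an endpoint of each edge of $X$. We call a closed walk a \textit{tour} if its vertices cover $X$.

\begin{quote}
STAR ROUTING (STAR)\\
INSTANCE: An unweighted simple graph $G=(V,E)$ and a non-empty set $X\subseteq E$.\\
GOAL: Find a tour with the fewest edges, counting repetitions.
\end{quote}

The main approximation theorem of \cite{DT} turns an $\alpha$-approximation algorithm for metric TSP into a $3\alpha$-approximation algorithm for STAR. This gives $9/2$ with Christofides' algorithm \cite{Ch}, and would give $3$ with an exact TSP solver. We prove that STAR has a deterministic polynomial-time $5/2$-approximation algorithm, for every unweighted $G$ and every $X$ (Theorem~\ref{thm:main}). The result is theoretical, since the running time hides a very large constant.

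To see what must be overcome, think of a fractional solution that visits both endpoints of each edge of $X$ to the extent $1/2$. Visiting all these endpoints loses a factor $2$, and routing through them loses another $3/2$. We build two routes that avoid paying both losses in full. The first is good when the fractional solution spends its time on endpoints of $X$, and bad when it mostly travels between them. The second is cheap on that travel. Vertices visited to an extent such as $1/5$ or $1/3$ are troublesome for both, and we handle them by rounding each route at different thresholds.

\paragraph*{\textbf{Related work.}}
The case $X=E$ is the TOUR COVER problem of Arkin, Halld\'orsson and Hassin \cite{AHH}. K\"onemann, Konjevod, Parekh and Sinha \cite{KKPS} gave a $3$-approximation algorithm for it, even with edge weights, and Nguyen \cite{Ng} extended it to arbitrary $X$. The same factor follows from Slav\'ik's work on errand scheduling \cite{Sl}. These algorithms lose a factor $2$ and then round the subtour relaxation of TSP. Karlin, Klein and Oveis Gharan \cite{KKO} round that relaxation within $3/2-10^{-36}$, which lowers the $3$ by a similarly small amount. We know of no published ratio for STAR that is appreciably below $3$.

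On the negative side, STAR is at least as hard to approximate as VERTEX COVER \cite{DT}. Hence every constant factor below $2$ is NP-hard under the Unique Games Conjecture \cite{KR}. A recent preprint \cite{OA} states this hardness for VERTEX COVER without the conjecture.

Several of our ingredients are borrowed. Threshold rounding of fractional visits, and its analysis with a random threshold, come from the prize-collecting TSP \cite{BGSW,Go}. Savage \cite{Sa} obtained vertex covers by deleting the leaves of a depth-first search tree, and Fujito \cite{Fu} obtained tree covers by trimming a minimum spanning tree. We bound parity corrections as Wolsey \cite{Wo} did. Completing a long cycle with a doubled tree is folklore, and Iwata, Newman and Ravi \cite{INR} balanced it against Christofides' algorithm for graphic TSP. We use the ellipsoid method in the round-or-cut manner of Carr, Fleischer, Leung and Phillips \cite{CFLP}. Our contribution consists of the vertex-by-vertex bounds of Theorems~\ref{thm:cycles} and~\ref{thm:tree}, and their combination.

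\paragraph*{\textbf{Organization.}}
Section~\ref{sec:frac} introduces fractional tours. Sections~\ref{sec:cycles} and~\ref{sec:tree} build the two routes. Section~\ref{sec:main} combines them into the $5/2$-approximation algorithm, and Section~\ref{sec:open} lists some open questions.

\paragraph*{\textbf{Notation.}}
We write $\ell(W)$ for the length of a walk $W$, $\opt$ for the length of a shortest tour, and $d$ for the distance in $G$. The set of endpoints of edges of $X$ is $V_X$, and $u,v$ are \textit{$X$-neighbors} if $uv\in X$. For $S\subseteq V$, $G[S]$ is the induced subgraph and $\delta(S)$ is the set of edges with exactly one endpoint in $S$. For a vector $z$ we write $z(S)=\sum_{i\in S}z_i$, and for a number $t$ we write $t^+=\max\{t,0\}$.

We may assume that $G$ is connected. We also assume that no single vertex covers $X$, as that case is trivial. Thus every tour has positive length, and doubling a spanning tree shows that $\opt\le 2|V|$.

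\section{Fractional tours}
\label{sec:frac}

Fix a vertex $r\in V_X$ and a positive integer $K\le 2|V|$. They are guesses for a vertex of an optimal tour and for $\opt$. Given a tour $W$, let $x^W_e$ be the number of times it traverses the edge $e$, and let $y^W_v\in\{0,1\}$ indicate whether it visits $v$. Let $P$ be the convex hull of the vectors $(x^W,y^W)$ over all tours $W$ through $r$ of length at most $K$. A linear inequality is \textit{valid} if all these vectors satisfy it.

A \textit{fractional tour} is a rational point $(x,y)\in\mathbb{R}_{\ge0}^E\times[0,1]^V$ with $x(E)\le K$, $y_r=1$, and
\begin{align}
y_u+y_v&\ge1 &&\text{for } uv\in X,\label{eq:cover}\\
x(\delta(v))&\ge 2y_v &&\text{for } v\in V,\label{eq:degree}\\
x(\delta(S))&\ge 2y_v &&\text{for } v\in S\subseteq V-\{r\},\label{eq:cutv}\\
x(\delta(S))&\ge 2 &&\text{for } uv\in X \text{ and } \{u,v\}\subseteq S\subseteq V-\{r\}.\label{eq:cute}
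\end{align}
All these constraints are valid. Minimum cut computations find a violated one, if there is any, in polynomial time.

Let $n_v=x(\delta(v))/2$. The analogous number $n^W_v$ counts the visits of $W$ to $v$. By \eqref{eq:degree} we have $n_v\ge y_v$, and also $n(V)=x(E)\le K$. Hence
\[\Delta:=K-y(V_X)\ge0.\]
For a threshold $\theta\in[0,1/2]$, let $A_\theta=\{v\in V_X: y_v\ge\theta\}$. This set contains $r$, and it covers $X$ by \eqref{eq:cover}.

Each of our routes is built around a set $A$ with $A_\theta\subseteq A\subseteq V_X$. A vertex of $A$ is \textit{forced} if it has an $X$-neighbor outside $A$. We always write $F$ for the set of forced vertices, and $B=A-F$. By \eqref{eq:cover},
\begin{equation}\label{eq:forced}
y_v>1-\theta\quad\text{for every } v\in F.
\end{equation}

Given a partition of $A$, a \textit{link} is a pair of vertices in different classes. A \textit{tree of links} is a set of links that becomes a spanning tree when each class is contracted. For any weights on the links, a lightest one is found by a minimum spanning tree computation.

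Our procedures are allowed to \textit{reject} $(x,y)$, which means to output a valid inequality that $(x,y)$ violates. The tours they output need not visit $r$.

\section{A route made of long cycles}
\label{sec:cycles}

A vertex costs $2$ in a doubled tree, but only about $1$ on a long simple cycle. We therefore take long cycles while we can find them. What remains is simple enough for exact optimization. We start with two standard facts (see \cite{Bi,DM}).

\begin{lemma}\label{lem:cycles}
Given a graph and an integer $k\ge3$, we can find in polynomial time vertex-disjoint simple cycles, each with at least $k$ vertices, and a tree decomposition of width at most $k-2$ of the graph left by deleting their vertices.
\end{lemma}
\begin{proof}
Compute a depth-first search forest. If a back edge closes a cycle with at least $k$ vertices, take this cycle, delete its vertices and start again. Otherwise, every edge joins a vertex to one of its $k-2$ nearest ancestors. The bags formed by each vertex and these ancestors give the decomposition.
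\qed
\end{proof}

\begin{lemma}\label{lem:merge}
Let $Y\subseteq A$ be such that each vertex of $A-Y$ has a neighbor in $Y$. Suppose $G[Y]$ has $j$ more components than $G[A]$. In polynomial time we can add at most $2j$ vertices of $A$ to $Y$, so that each component of $G[A]$ contains exactly one component of $G[Y]$.
\end{lemma}
\begin{proof}
Assign each vertex of $A$ to a component of $G[Y]$ that contains it or is adjacent to it. If $j>0$, some edge of $G[A]$ joins vertices assigned to different components. Adding its endpoints to $Y$ decreases $j$. Repeat.
\qed
\end{proof}

We also need the following case of the theorem of Arnborg, Lagergren and Seese \cite{ALS} on optimization in monadic second-order logic. Fix $k$, and suppose we are given a graph with a tree decomposition of width at most $k$, some required vertices and some required edges. Then we can find in polynomial time a smallest vertex set that induces a connected subgraph, contains the required vertices and covers the required edges.

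For $\theta\in[0,1/4]$, the amount we charge to a vertex $v$ with $y_v=z$ is
\[
\varphi_\theta(z)=\begin{cases}
4z&\text{if } z<\theta,\\
\max\{1,2z\}&\text{if } \theta\le z\le1-\theta,\\
4z-1&\text{if } z>1-\theta.
\end{cases}
\]

\begin{theorem}\label{thm:cycles}
Fix $k\ge3$. There is a polynomial-time procedure that, given a fractional tour and a set $A_\theta$ with $\theta\in[0,1/4]$, either rejects or outputs a tour of length at most
\[\Bigl(1+\frac6k\Bigr)\Bigl(4\Delta+\sum_{v\in V_X}\varphi_\theta(y_v)\Bigr).\]
\end{theorem}
\begin{proof}
Each vertex of $A_\theta$ that has no $X$-neighbor in $A_\theta$ chooses one $X$-neighbor, its \textit{mate}. Let $A$ consist of $A_\theta$ and the mates. Now every vertex of $A$ has an $X$-neighbor in $A$. Consequently,
\begin{equation}\label{eq:dom}
\text{if $U$ covers $X$, each vertex of $A-U$ has a neighbor in $U\cap A$.}
\end{equation}
We call the components of $G[A]$ \textit{clusters}, and let $N$ be their number.

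\paragraph*{\textbf{Construction.}}
Apply Lemma~\ref{lem:cycles} to $G[A]$. Let $Z$ be the set of vertices on the cycles, and let $q\le|Z|/k$ be the number of cycles. Put $B'=B-Z$. Define $a_v=1-y_v$ for $v\in B'$ and $a_v=0$ for $v\in A-B'$, and let $b_v=(a_v-1/2)^+$.

For the partition into clusters, compute a lightest tree of links, where the link $uv$ weighs $d(u,v)-1+a_u+a_v$. Let $w$ be its weight, $R$ the set of endpoints of its links, and $s$ the sum of $d(u,v)-1$ over its links. Then
\begin{equation}\label{eq:ws}
w\ge s+\sum_{v\in R\cap B'}(1-y_v).
\end{equation}

Next, compute a smallest set $S\subseteq A-Z$ such that
\begin{enumerate}
\item[(a)] $S$ contains $(F\cup R)-Z$;
\item[(b)] $S$ covers the edges of $X$ that have both endpoints in $A-Z$;
\item[(c)] for each cluster $Q$, the graph $G[(S\cup Z)\cap Q]$ is connected after identifying the vertices of $Z\cap Q$, if there are any.
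\end{enumerate}
The set $A-Z$ satisfies these conditions. The problem splits over the clusters, and after the identification each cluster has a tree decomposition of width at most $k-1$. Declaring the identified vertex required, we find $S$ in polynomial time by \cite{ALS}.

An edge of $X$ with an endpoint outside $A$ has its other endpoint in $F$. So $S\cup Z$ covers $X$, by (a) and (b). By (c), $G[S\cup Z]$ has at most $N+q$ components. By \eqref{eq:dom} and Lemma~\ref{lem:merge}, adding at most $2q$ vertices leaves one component in each cluster. Adding a shortest path for each link, we get a connected subgraph with at most $|S|+2q+s$ vertices outside $Z$.

Contract each of the $q$ cycles in this subgraph and take a spanning tree. The cycles and two copies of this tree form a connected Eulerian multigraph. It yields a tour $C$ with
\begin{equation}\label{eq:C}
\ell(C)\le|Z|+2(|S|+s+3q)\le(1+6/k)|Z|+2(|S|+s).
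\end{equation}

\paragraph*{\textbf{A valid inequality.}}
Regard everything computed so far as constant. We claim that every tour $W$ satisfies
\begin{equation}\label{eq:valid1}
\begin{split}
|S|+w\le{}&|F-Z|+y^W(B')+\sum_{v\in R\cap B'}(1-y^W_v)\\
&+2n^W(V-A)+2\sum_{v\in B'}b_vn^W_v.
\end{split}
\end{equation}

Let $U$ be the vertex set of $W$. By \eqref{eq:dom}, it meets every cluster. An \textit{excursion} is a maximal run of cyclically consecutive visits of $W$ outside $A$. Its \textit{ends} are the vertices visited just before and just after it. Let there be $m$ excursions, with $s_1,\dots,s_m\ge1$ visits, so that $\sum_i s_i=n^W(V-A)$.

The walk can change cluster only through an excursion. Hence the ends of some $N-1$ excursions form a tree of links. If the $i$-th excursion is one of them and has ends $u$ and $v$, its link weighs at most
\[s_i+a_u+a_v\le s_i+1+b_u+b_v\le 2s_i+b_u+b_v.\]
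Each of the other $m-N+1$ excursions satisfies $2\le 2s_i$, and a vertex $v$ occurs as an end at most $2n^W_v$ times. Therefore
\begin{equation}\label{eq:wbound}
w+2(m-N+1)\le 2n^W(V-A)+2\sum_{v\in B'}b_vn^W_v.
\end{equation}

Let $Y=(U\cap A)\cup F\cup R\cup Z$. The graph $G[U\cap A]$ has at most $m+1$ components, and by \eqref{eq:dom} so does $G[Y]$. Enlarging $Y$ by Lemma~\ref{lem:merge} and then removing $Z$ gives a set that satisfies (a)--(c). Thus
\[|S|\le|F-Z|+y^W(B')+\sum_{v\in R\cap B'}(1-y^W_v)+2(m-N+1).\]
Together with \eqref{eq:wbound}, this proves \eqref{eq:valid1}.

Inequality \eqref{eq:valid1} is linear in $(x^W,y^W)$. The procedure rejects if $(x,y)$ violates it, and outputs $C$ otherwise.

\paragraph*{\textbf{Length of the tour.}}
Suppose $(x,y)$ satisfies \eqref{eq:valid1}. By \eqref{eq:ws} and \eqref{eq:C},
\[\ell(C)\le(1+6/k)|Z|+2|F-Z|+\sum_{v\in B'}(2y_v+4b_vn_v)+4n(V-A).\]
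Let $v\in B'$. If $y_v\ge1/2$, then $b_v=0$. Otherwise $b_v=1/2-y_v$, and
\[2y_v+4b_vn_v=4y_v(1-y_v)+(2-4y_v)(n_v-y_v)\le1+4(n_v-y_v).\]
Using $n\ge y$ and $n(V)\le K$, we get
\[\frac{\ell(C)}{1+6/k}\le 4\Delta+\sum_{v\in V_X-A}4y_v+\sum_{v\in B}\max\{1,2y_v\}+2|F|.\]

It remains to compare the term of each vertex with $\varphi_\theta$. They agree on $V_X-A$. By \eqref{eq:forced}, they also agree when $\theta\le y_v\le1-\theta$.

A mate $v$, chosen by $u$, has $1-y_u\le y_v<\theta$. It lies in $B$ by \eqref{eq:forced}, and its term is $1=\varphi_\theta(y_v)+(1-4y_v)$. We move the excess, which is at most $4y_u-3$, to $u$. Note that $y_u>1-\theta$.

Finally, any vertex $u$ with $y_u>1-\theta\ge3/4$ has a term of at most $2$ and chooses at most one mate. Its total is at most $2+(4y_u-3)=\varphi_\theta(y_u)$.
\qed
\end{proof}

\section{A route made from a trimmed tree}
\label{sec:tree}

The second route is a tree plus a parity correction. Each vertex of odd degree makes the correction more expensive. However, a tree with many such vertices has many leaves, and we build the tree so that its unforced leaves can be deleted.

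In this section $A=A_\theta$, with $\theta\in[0,1/2]$. We fix a rational $c\in[1,2]$ and put $\mu=1-c/2\in[0,1/2]$.

A \textit{block} is a component of the graph on $B$ formed by the edges of $X$ with both endpoints in $B$. Partition $A$ into the blocks and the single vertices of $F$. Compute a lightest tree of links for this partition, where the link $uv$ weighs
\[d(u,v)-1-\mu\,|\{u,v\}\cap F|,\]
and let $w$ be its weight. Root it at the class of $r$.

Span each block by a depth-first search tree that uses edges of $X$. The search starts at $r$ if the block contains $r$, and otherwise at the block's endpoint of the link to its parent class. These trees and the links form a tree $T$ on $A$, rooted at $r$.

Let $\Lambda$ be the set of vertices of $B-\{r\}$ with no children in $T$. Let $T'=T-\Lambda$, and let $O$ be the set of vertices of odd degree in $T'$. We write $d(T')$ for the sum of $d(u,v)$ over the edges $uv$ of $T'$.

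\begin{lemma}\label{lem:trim}
The vertices of $T'$ cover $X$, and
\[d(T')+\mu|O\cap B|\le|A|-1+w+2\mu|F|.\]
\end{lemma}
\begin{proof}
The set $A$ covers $X$. Let $uv\in X$ with $u\in\Lambda$. Then $v\in A$, because $u$ is not forced. If $v\in\Lambda$, then $u$ and $v$ lie in the same block, so one is an ancestor of the other in its depth-first search tree. This is impossible, as neither has children. Hence $A-\Lambda$ covers $X$.

Let $t_v$ be the number of children of $v$ in $\Lambda$. For $v\in B-\Lambda$ other than $r$, the number $\deg_T(v)-2+t_v$ is non-negative, and it is positive if $v\in O$. For $v=r$ the same holds after adding $2$. Vertices of $\Lambda$ have degree $1$, and $\sum_{v\in A}(\deg_T(v)-2)=-2$. Thus
\[|O\cap B|\le2+\sum_{v\in B-\Lambda}(\deg_T(v)-2)+|\Lambda|=2|\Lambda|+\sum_{v\in F}(2-\deg_T(v)).\]
The edges of $T$ inside blocks have length $1$, and all edges of $T$ at vertices of $F$ are links. So
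\[d(T')\le d(T)-|\Lambda|=|A|-1+w+\mu\sum_{v\in F}\deg_T(v)-|\Lambda|.\]
Add $\mu$ times the first inequality to the second, and use $2\mu\le1$.
\qed
\end{proof}

Let $F_1$ be the set of forced vertices that are adjacent in $G$ to a vertex of $B$, and let $F_0=F-F_1$.

\begin{lemma}\label{lem:valid2}
Every tour $W$ through $r$ satisfies
\begin{equation}\label{eq:valid2}
w+2\mu|F|\le x^W(E)-y^W(A)+\sum_{v\in F_0}(1-y^W_v)+\mu|F_1|+1.
\end{equation}
\end{lemma}
\begin{proof}
Let $U$ be the vertex set of $W$, and let $j=|F_0-U|$. Each vertex of $F_0-U$ has an $X$-neighbor in $U$, so we can insert it into $W$ by a detour of length $2$. Follow the new walk from $r$, and list the vertices of $A$ that it visits as $v_1,\dots,v_m$, in order of first visit. We have $m=y^W(A)+j$, and the walk reaches $v_m$ within $\ell(W)+2j-1$ steps. Hence
\begin{equation}\label{eq:gaps}
\sum_{i=1}^{m-1}\bigl(d(v_i,v_{i+1})-1\bigr)\le\ell(W)-y^W(A)+j.
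\end{equation}

We build a tree of links $J$ in three steps, each of which attaches new classes to classes already reached.
\begin{enumerate}
\item Select $v_iv_{i+1}$ whenever $v_{i+1}$ is the first listed vertex of its class.
\item A block with no listed vertex contains no edge of $X$, so it is a single unforced vertex. Link it to one of its $X$-neighbors, which lies in $U\cap A$.
\item Link each vertex of $F_1-U$ to a neighbor in $B$.
\end{enumerate}
By the minimality of $w$,
\[w+2\mu|F|\le\sum_{uv\in J}(d(u,v)-1)+\mu\sum_{v\in F}(2-\deg_J(v)).\]
Only the links of the first step contribute to the first sum.

Let $I$ be the set of indices $i<m$ such that $v_i\in F_0$ and $v_iv_{i+1}$ was not selected. For $i\in I$ we have $v_{i+1}\in B$, because a forced vertex is alone in its class. By the definition of $F_0$, this gives $d(v_i,v_{i+1})-1\ge1\ge\mu$.

Every vertex of $F_1$ other than $v_1$ has degree at least $1$ in $J$. Every vertex of $F_0$ is some $v_i$. It is linked to its predecessor unless $i=1$, and to its successor unless $i=m$ or $i\in I$. Therefore
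\[\sum_{v\in F}(2-\deg_J(v))\le|F_1|+|I|+2.\]
The unselected terms of \eqref{eq:gaps} pay for $\mu|I|$, and $2\mu\le1$. This proves \eqref{eq:valid2}.
\qed
\end{proof}

An \textit{$O$-join} is a set of edges whose vertices of odd degree are exactly those of $O$. Edmonds and Johnson \cite{EJ} showed that a smallest one can be found in polynomial time. They also showed that its size is the minimum of $z(E)$ over the vectors $z\ge0$ that satisfy $z(\delta(S))\ge1$ whenever $|S\cap O|$ is odd.

\begin{lemma}\label{lem:join}
$G$ has an $O$-join with at most $cK/2+\sum_{v\in O}(1-cy_v)^+$ edges.
\end{lemma}
\begin{proof}
For each $v\in O\subseteq V_X$, pick an edge $e_v\in X$ incident to $v$. Obtain $z$ from $(c/2)x$ by adding $(1-cy_v)^+$ to the coordinate $e_v$, for each $v\in O$.

Let $|S\cap O|$ be odd. Since $|O|$ is even, we may complement $S$ and assume $r\notin S$. Take $v\in S\cap O$. If both endpoints of $e_v$ are in $S$, then $z(\delta(S))\ge c\ge1$ by \eqref{eq:cute}. Otherwise $e_v\in\delta(S)$, and $z(\delta(S))\ge cy_v+(1-cy_v)^+\ge1$ by \eqref{eq:cutv}.
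\qed
\end{proof}

For this route, the charge of a vertex is
\[
\psi_{c,\theta}(z)=\frac{cz}{2}+\begin{cases}
z&\text{if } z<\theta,\\
1+c(1/2-z)^+&\text{if } \theta\le z\le1-\theta,\\
1+(1-cz)^++\max\{1-c/2,\,1-z\}&\text{if } z>1-\theta.
\end{cases}
\]

\begin{theorem}\label{thm:tree}
Fix a rational $c\in[1,2]$. There is a polynomial-time procedure that, given a fractional tour and a set $A_\theta$ with $\theta\in[0,1/2]$, either rejects or outputs a tour of length at most
\[\Bigl(1+\frac c2\Bigr)\Delta+\sum_{v\in V_X}\psi_{c,\theta}(y_v).\]
\end{theorem}
\begin{proof}
Reject if $(x,y)$ violates \eqref{eq:valid2}. Otherwise, replace each edge of $T'$ by a shortest path of $G$, and add a smallest $O$-join. All degrees of the resulting multigraph are even. By Lemma~\ref{lem:trim}, an Euler tour $C$ of the component containing the vertices of $T'$ covers $X$.

For $v\in O\cap B$ we use $(1-cy_v)^+\le\mu+c(1/2-y_v)^+$. Then Lemmas~\ref{lem:trim} and~\ref{lem:join} and inequality \eqref{eq:valid2} give
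\begin{align*}
\ell(C)\le{}&(1+c/2)K+\sum_{v\in A}(1-y_v)+\sum_{v\in B}c(1/2-y_v)^+\\
&+\sum_{v\in F}\bigl((1-cy_v)^++\max\{\mu,1-y_v\}\bigr).
\end{align*}
Substitute $K=\Delta+y(V_X)$ and use \eqref{eq:forced}.
\qed
\end{proof}

\section{An approximation algorithm for the general case}
\label{sec:main}

We now average three bounds: that of Theorem~\ref{thm:cycles}, and those of Theorem~\ref{thm:tree} for $c=1$ and $c=4/3$. The thresholds are random only in the analysis, since the algorithm tries all of them.

\begin{lemma}\label{lem:thresholds}
There are a constant $\gamma\in(0,1/3]$ and random variables $\theta_1\in[0,1/4]$ and $\theta_2,\theta_3\in[0,1/2]$ such that, for every $z\in[0,1]$,
\[f(z):=\mathbb{E}\bigl[\varphi_{\theta_1}(z)+\psi_{1,\theta_2}(z)+\psi_{4/3,\theta_3}(z)\bigr]\le(15/2-\gamma)z.\]
\end{lemma}
\begin{proof}
Let $t\in[0,1/2]$, and put $g(t)=(4t-1)^++\max\{1,3t\}=\max\{1,4t,7t-1\}$. The definitions give the following values.
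\[
\renewcommand{\arraystretch}{1.25}
\setlength{\arraycolsep}{5pt}
\begin{array}{c|cc|cc}
&\multicolumn{2}{c|}{z=t}&\multicolumn{2}{c}{z=1-t}\\
&\theta>t&\theta\le t&\theta>t&\theta\le t\\\hline
\varphi_\theta&4t&1&3-4t&2-2t\\
\psi_{1,\theta}&3t/2&(3-t)/2&(4+t)/2&(3-t)/2\\
\psi_{4/3,\theta}&5t/3&(5-2t)/3&(5-2t+g(t))/3&(5-2t)/3
\end{array}
\]
Write $p=(p_1,p_2,p_3)$, where $p_i=\Pr[\theta_i\le t]$. Then
\[f(t)=\frac{43}{6}t+L(t,p)\qquad\text{and}\qquad f(1-t)=\frac{15}{2}(1-t)-H(t,p),\]
where
\begin{align*}
L(t,p)&=p_1(1-4t)+p_2\frac{3-4t}{2}+p_3\frac{5-7t}{3},\\
H(t,p)&=\frac{7-13t}{3}-(1-p_1)(1-2t)-(1-p_2)\frac{1+2t}{2}-(1-p_3)\frac{g(t)}{3}.
\end{align*}

Consider the function
\[
\pi(t)=\begin{cases}
\bigl(\frac{t}{3-12t},\,0,\,0\bigr)&\text{if } 0\le t\le\frac3{13},\\[3pt]
\bigl(1,\,\frac{26t-6}{9-12t},\,0\bigr)&\text{if } \frac3{13}\le t\le\frac{15}{38},\\[3pt]
\bigl(1,\,1,\,\frac{38t-15}{10-14t}\bigr)&\text{if } \frac{15}{38}\le t\le\frac{25}{52},\\[3pt]
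(1,1,1)&\text{if } \frac{25}{52}\le t\le\frac12.
\end{cases}
\]
Each coordinate is continuous and non-decreasing, and goes from $0$ to $1$. On the first three intervals $L(t,\pi(t))=t/3$. On the last one $L(t,\pi(t))=25/6-25t/3\le t/3$.

The values of $H(t,\pi(t))$ on the four intervals are, in order,
\begin{gather*}
\frac{76t^2-30t+3}{6-24t},\\
\frac{\min\{180t^2-118t+21,\;212t^2-150t+27,\;236t^2-176t+33\}}{18-24t},\\
\frac{546t^2-455t+95}{30-42t},\qquad\text{and}\qquad\frac{7-13t}{3}.
\end{gather*}
The five quadratics have discriminants $-12$, $-1196$, $-396$, $-176$ and $-455$, and the denominators are positive on their intervals. Hence $H(t,\pi(t))>0$ on all of $[0,1/2]$.

By uniform continuity, there are $\eta\in(0,1/26]$ and $h>0$ such that $H(t,\pi((1-\eta)t))\ge h$ for all $t\in[0,1/2]$. Let $\theta_i$ have the distribution function $t\mapsto\pi_i((1-\eta)t)$. Since $\eta\le1/26$, we have $\theta_1\le1/4$ and $\theta_2,\theta_3\le1/2$.

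For fixed $p\ge0$, the function $L(t,p)$ is non-increasing in $t$. So, with $t'=(1-\eta)t$,
\[L(t,\pi(t'))\le L(t',\pi(t'))\le(1-\eta)t/3.\]
Thus $f(t)\le(15/2-\eta/3)t$ and $f(1-t)\le(15/2-h)(1-t)$. Take $\gamma=\min\{\eta/3,h\}$.
\qed
\end{proof}

From now on, $k\ge3$ is an absolute constant with $(1+6/k)(15/2-\gamma)\le15/2$. The rounding step is shown in Algorithm~\ref{alg:round}.

\begin{algorithm}
\caption{Rounding step for STAR}
\label{alg:round}
\begin{algorithmic}[1]
\Require An instance $(G,X)$, guesses $r$ and $K$, and a rational point $(x,y)$.
\State If $(x,y)$ is not a fractional tour, reject with a violated constraint.
\State Run the procedure of Theorem~\ref{thm:cycles} on each distinct set $A_\theta$ with $\theta\in[0,1/4]$.
\State Run the procedure of Theorem~\ref{thm:tree} on each distinct set $A_\theta$ with $\theta\in[0,1/2]$, for both $c=1$ and $c=4/3$.
\State If some run rejects, reject with its inequality. Otherwise, return the shortest tour found.
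\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:round}
Algorithm~\ref{alg:round} takes polynomial time, and either rejects or returns a tour of length at most $5K/2$.
\end{lemma}
\begin{proof}
The sets $A_\theta$ are nested and non-empty, so there are at most $|V|$ of them. Suppose a tour $C$ is returned. It obeys the bounds of Theorems~\ref{thm:cycles} and~\ref{thm:tree} for every outcome of $\theta_1,\theta_2,\theta_3$. Add the three bounds and take expectations. Since $4+3/2+5/3=43/6\le15/2-\gamma$, Lemma~\ref{lem:thresholds} gives
\begin{align*}
3\,\ell(C)&\le(1+6/k)\Bigl(\frac{43}{6}\Delta+\sum_{v\in V_X}f(y_v)\Bigr)\\
&\le(1+6/k)(15/2-\gamma)\bigl(\Delta+y(V_X)\bigr)\le\frac{15}{2}K.
\end{align*}
\qed
\end{proof}

The last ingredient is the ellipsoid method, in the following form \cite[Theorem 6.4.1]{GLS}. Suppose a rational polytope is given by a separation oracle and a bound on the encoding length of its vertices. Then in oracle-polynomial time we can either find a point of the polytope or conclude that it is empty.

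\begin{theorem}\label{thm:main}
There is a deterministic polynomial-time $5/2$-approximation algorithm for STAR, on all unweighted graphs $G$ and all edge sets $X$.
\end{theorem}
\begin{proof}
Fix an edge of $X$. Try both of its endpoints as $r$, and every $K\in\{1,\dots,2|V|\}$. For each choice, the vertices of $P$ are integer vectors with entries between $0$ and $K$. Run the ellipsoid method on $P$, answering its queries with Algorithm~\ref{alg:round}, and stop as soon as a tour is returned.

Until then, every answer is a correct separating inequality for $P$, of polynomial size. So the run takes polynomial time. If the method ends with a point of $P$, give that point to Algorithm~\ref{alg:round}, which cannot reject it. Hence, whenever $P\ne\emptyset$, Lemma~\ref{lem:round} yields a tour of length at most $5K/2$.

An optimal tour visits one of the two choices of $r$. For that choice and $K=\opt$, the polytope $P$ is non-empty. The shortest tour found over all choices therefore has length at most $(5/2)\,\opt$.
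\qed
\end{proof}

\section{Open questions}
\label{sec:open}

A gap remains between $5/2$ and the factor $2$ inherited from VERTEX COVER, and we don't claim that our analysis is tight. Does STAR have a $(2+\varepsilon)$-approximation algorithm for arbitrary $X$?

Both routes rely on unit lengths: a vertex of $V_X$ that a tour misses is one step away from it, and every visit costs at least that much. Thus our proof doesn't extend to arbitrary edge weights. What is the best ratio for weighted STAR?

Finally, the ellipsoid method and the large treewidth bound $k$ make the algorithm impractical. It would be useful to reach the same ratio with a simple combinatorial algorithm.

\end{document}
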